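# Exploration without a Reference Policy in POMDPs That Have Progress Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Juba (2016) showed how to learn decision tree policies for factored POMDPs from an exploration policy that already produces the required action sequences. He asked which environments can be explored efficiently, and what can be learned by bootstrapping. We give an answer to each question for agents that may run episodes.

We assume that the environment has an unknown *progress certificate*. This is a controller made of decision lists whose rules carry lower bounds on the chance of success. The bounds must be non-increasing along each list and must be justified one step at a time. The controller's conditions come from a given family. Its memory states are claims that the agent can check in training, at the cost of ending the episode. With no other assumption on the dynamics, we match the certified success probability to within $\gamma$, in time polynomial in $1/\gamma$ and the number $N$ of candidate rules. In particular, for fixed $k$, any goal-oriented POMDP whose optimal action values are depth-$k$ decision trees of the history can be learned in polynomial time.

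If each rule is justified only up to an average error $\epsilon$ under every policy, we lose a further $N\epsilon$. For horizon $T$, this is optimal up to a factor $O(T)$ unless $\Omega(2^T)$ episodes are used. We also show how to learn long chains of Juba's bounded Strahler number policies when they connect observable milestones.

**Keywords:** Partially Observed Markov Decision Process, Exploration, Decision Lists, Noisy STRIPS, PAC-Semantics

## 1. Introduction

An agent in an unfamiliar environment must gather experience, learn from it, and plan. Each task can be intractable when the state is large and only partly visible. Juba (2016) showed that the last two can be solved together once the first is taken care of. His algorithm receives traces of a reference policy. It finds a decision tree policy of bounded Strahler number, provided that the reference policy takes each of the tree's action sequences with probability at least $\mu$.

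The running time is polynomial in $1/\mu$, so most of the search must have been done in advance. For a random walk, $\mu$ is exponentially small in the length of the plan. The guarantee also multiplies the failure probability by about $(nT)^{s-1}$, for $n$ fluents, horizon $T$ and Strahler number $s$. Juba closed by asking whether this factor can be removed, what can be proved learnable by bootstrapping, and whether some class of environments can be explored efficiently. Here we identify a class in which exploration, learning and planning together take polynomial time.

### 1.1 Formulation of the Problem

The standard obstacle to exploration is a combination lock (Kakade, 2003), where nothing separates good progress from bad until the end. Many ordinary tasks are different. At each stage there is a short reason why things are going well: the ball is in the gripper, or the key was left in the other room. Different situations call for different reasons. Some reasons concern things out of sight, but the agent could stop and go to look.

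We formalize such reasons as rules of the following kind.

> At time $t$, if claim $u$ is true and condition $c$ is observed, then take action $a$ and adopt claim $u'$. The chance of success is at least $v$.

A *progress certificate* is a collection of prioritized rules in which each bound follows, by a one-step inequality, from the bounds at the next step. The learner is given only the families from which conditions and claims are drawn, for example all conjunctions of $k$ literals. It does not know which rules are right or what the bounds are.

We do not require the certificate to describe the dynamics, the optimal policy, or the consequences of any action that it does not recommend. The rest of the environment may be arbitrarily complicated.

### 1.2 Techniques and Results

Theorem 8 is our main result. Given an environment with a certificate of value $v$, and the ability to run episodes and check claims, we find a policy that succeeds with probability $v-\gamma$. The time is polynomial in $1/\gamma$ and the number $N$ of candidate rules. No exploration policy, simulator or optimization oracle is used, and the failure probability $1-v$ is not amplified.

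Corollary 10 gives two consequences for fixed $k$:

- POMDPs whose optimal action values are depth-$k$ decision trees are learnable in polynomial time.
- Plans for noisy STRIPS domains are learnable in polynomial time if their correctness rests on at most $k$ checkable facts at a time. These facts may remain hidden throughout execution, and no frame axioms need be supplied.

In the spirit of PAC-Semantics (Valiant, 2000), we also allow each one-step inequality to fail by $\epsilon$ on average under every policy. The loss is then $N\epsilon$, which Theorem 11 shows is nearly optimal.

Theorem 13 addresses bootstrapping. Suppose the goal can be reached through unknown observable milestones, and each stretch between milestones is a reliable policy of the kind Juba considers. Then the whole chain can be learned in time polynomial in $1/\mu$, for fixed $s$. Only the individual stretches need to be typical.

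The algorithm is an auction, as in Holland's (1985) bucket brigade and Baum's (1999) Hayek machine. The applicable rule with the highest bid acts. It pays its bid if its claim is true, and it earns whatever the next rule pays. Rules that lose money are demoted. Two observations give the guarantee.

1. If demotion proceeds in small enough steps, each correct rule reaches a rank at which it acts only where the certificate intends. It falls no further.
2. A rule's payments and earnings enter linearly, so they can be measured in different episodes. This is why a check may destroy the episode.

Our model is interactive, and its assumptions differ from Juba's. We do not settle whether his $(nT)^{s-1}$ factor can be removed for passive traces under his original hypothesis.

## 2. Preliminaries

We describe the environments, the agent's access to them, and the certificates.

### 2.1 Factored POMDPs

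As in Juba (2016), states lie in $\{0,1\}^n$ and observations lie in $\{0,1,*\}^n$, where $*$ marks a hidden fluent. The action set is $A$ and the horizon is $T$. The *history* at time $t$ is
$$h_t=(o^{(1)},a^{(1)},\dots,a^{(t-1)},o^{(t)}).$$
The law of $h_{t+1}$ is determined by $h_t$ and the action taken. We consider only histories that have positive probability under some policy. The agent learns by running independent *episodes* from the initial distribution.

**Definition 1 (Conditions)** A *condition* is a Boolean function of the history. The agent is given a finite family $C$ of conditions that includes the constant *true*. A *literal* asserts or denies one of the equations $o_i^{(t)}=b$ or $a^{(t)}=a$. We write $C_k$ for the family of conjunctions of at most $k$ literals, so $|C_k|\le(6nT+2|A|T+1)^k$.

**Definition 2 (Checks)** A *check* $u$ is a procedure that can be started after any history. It may take further actions. It then outputs a bit and ends the episode. We write $p_u(h)$ for the probability that it outputs 1 after $h$.

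The agent is given a finite family $U$ of checks, including the check $\top$ that always outputs 1. It is also given a *goal check* $G$. The *success probability* of a policy is $\mathbb E[p_G(h_{T+1})]$.

For example, $U$ may contain every short action sequence followed by a test of the final observation. The agent need not know what a check means. We also call $u$ a *claim*, namely the claim that the check would pass if it were run now. The case $U=\{\top\}$ is ordinary episodic reinforcement learning.

We count an action, a check, and the evaluation of a condition as one step each.

### 2.2 Progress Certificates

**Definition 3 (Rules)** A *rule* is a tuple $r=(t,u,c,a,u')$ with $1\le t\le T$, $u\in U$, $c\in C$ and $a\in A$. Here $u'\in U$ if $t<T$, and $u'=G$ if $t=T$. The rule *applies* at $(h_t,u)$ if $c(h_t)=1$. We write $N\le T|U|^2|C||A|$ for the number of rules.

A *controller* keeps a current claim $u_t$, starting with $u_1=\top$. At each step it selects an applicable rule, takes that rule's action, and adopts the rule's new claim. It runs no checks along the way. Its claim serves as its memory.

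**Definition 4 (Certificate)** A *certificate* has, for each $t\le T$ and $u\in U$, a possibly empty list of rules of the form $(t,u,\cdot,\cdot,\cdot)$. Each listed rule $r$ has a number $v(r)\in[0,1]$, and these numbers are non-increasing along each list.

At $(h_t,u)$ the certificate *selects* the first applicable rule $r$ on the list, and we put $V_t(h_t,u)=v(r)$. If no listed rule applies, then $V_t(h_t,u)=0$. We put $V_{T+1}(h,G)=1$. The *value* of the certificate is $v=\mathbb E[V_1(h_1,\top)]$.

A rule that repeats an earlier condition on its list is never selected. So we assume that each list has at most $|C|$ rules.

**Definition 5 (Exactness and slack)** If the certificate selects $(t,u,c,a,u')$ at $(h,u)$, its *defect* there is
$$e_t(h,u)=\max\Big\{0,\;V_t(h,u)\,p_u(h)-\mathbb E\big[V_{t+1}(h',u')\,p_{u'}(h')\mid h,a\big]\Big\},$$
where $h'$ is the next history. If it selects no rule, the defect is 0.

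The certificate is *exact* if every defect is 0. It has *slack* $\epsilon$ if
$$\mathbb E\big[e_t(h_t,u_t)\cdot \mathbf 1\{\text{the certificate selects }r\text{ at }(h_t,u_t)\}\big]\le\epsilon$$
for every listed rule $r$, at its time $t$, and for every way of choosing actions and claims as functions of the history.

Exactness does not require reliable actions. An action may fail often, provided that the numbers $v(r)$ account for it.

#### 2.2.1 An Example

Consider the Gripper domain with $m$ balls to be carried from room 1 to room 2. Picking up a ball fails with probability $1/2$, and the other actions are reliable. The agent sees its room, whether its gripper is full, which balls lie on the floor there, and how many there are.

The natural policy picks up any ball in room 1, carries it over, drops it, and returns. Its chance of finishing depends only on the time, the room, the gripper and the count. Each of its decisions can therefore be written as a rule with at most four literals, such as "room 1, gripper empty, count $j$, ball $b$ here: pick up $b$."

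Label each rule with the policy's chance of success from there, and sort the rules by their labels. This is an exact certificate with $U=\{\top\}$. For $T=7m$, it suffices that $m$ out of $4m$ attempts to pick up a ball succeed, so the value is at least $1-e^{-m/2}$. In contrast, a random walk takes any given successful action sequence with probability at most $|A|^{-m}$.

#### 2.2.2 Environments with Certificates

Let $Q_t^*(h,a)$ be the largest success probability attainable after taking $a$ at $h$. Let $v^*$ be the optimal success probability.

**Proposition 6 (Decision tree values)** Suppose that for each $t$ and $a$ there is a decision tree $Q_t(\cdot,a)$ of depth at most $k$, with literals at its nodes and reals at its leaves, such that $|Q_t(h,a)-Q_t^*(h,a)|\le\eta$ for all $h$. Then there is an exact certificate of value at least $v^*-2T\eta$, with $C=C_k$ and $U=\{\top\}$.

**Proof** Put $z_t=(2(T-t)+1)\eta$. For each leaf of $Q_t(\cdot,a)$ that some history reaches, form a rule with action $a$ whose condition is the path to that leaf. Its number is the leaf's label minus $z_t$, which is at most 1. Discard rules with negative numbers and sort the rest. Then
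$$V_t(h,\top)\ge\max_aQ_t^*(h,a)-\eta-z_t.$$
For $t<T$ it follows that
$$\mathbb E[V_{t+1}(h',\top)\mid h,a]\ge Q_t^*(h,a)-\eta-z_{t+1}\ge Q_t(h,a)-z_t.$$
For $t=T$ we have $\mathbb E[p_G(h')\mid h,a]=Q_T^*(h,a)\ge Q_T(h,a)-z_T$. So every defect is 0. The value is at least $v^*-\eta-z_1=v^*-2T\eta$. ∎

Next, call a domain *$\nu$-noisy* if each action $a$ takes each state $x$ to a nominal successor $f_a(x)$ with probability at least $1-\nu$. In noisy STRIPS, $f_a$ is given by the effects and the frame axioms.

Suppose each check in $U$ reports whether some conjunction of state literals holds, and $G$ reports whether the state is a goal state. An *annotated plan* consists of:

- sets of claims $X_1=\{\top\}$, $X_2,\dots,X_T\subseteq U$, and $X_{T+1}=\{G\}$;
- for each $t\le T$ and $u\in X_t$, a list of rules $(t,u,c,a,u')$ with $u'\in X_{t+1}$, whose last condition is *true*.

We require that whenever the state $x$ satisfies $u$ and the list selects such a rule, $f_a(x)$ satisfies $u'$.

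**Proposition 7 (Noisy STRIPS)** An annotated plan in a $\nu$-noisy domain gives an exact certificate of value $(1-\nu)^T$.

**Proof** Give every rule at time $t$ the number $(1-\nu)^{T-t+1}$. The quantity $p_u(h)$ is the conditional probability that the state satisfies $u$. For a selected rule, therefore, $\mathbb E[p_{u'}(h')\mid h,a]\ge(1-\nu)p_u(h)$. Also $V_{t+1}(h',u')=(1-\nu)^{T-t}$ for every $h'$. So the defect is 0. ∎

## 3. Learning and Planning

We now show that the existence of a certificate is enough for the agent to find a comparable policy.

**Theorem 8 (Learning from an unknown certificate)** There is an algorithm that is given $T,A,C,U,G$, parameters $\epsilon\ge0$ and $\gamma,\delta\in(0,1/2)$, and episodic access to a POMDP. It uses
$$O\big(T|C|N^4\gamma^{-3}\log(N/\gamma\delta)\big)$$
episodes, and time polynomial in $N$, $1/\gamma$ and $\log(1/\delta)$.

If the POMDP has a certificate of value $v$ and slack $\epsilon$, then with probability at least $1-\delta$ the algorithm returns a controller whose success probability is at least $v-N\epsilon-\gamma$.

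Put $J=\lceil4N/\gamma\rceil$. The algorithm keeps an integer *rank* $\rho(r)\ge0$ for each rule. The rank determines the rule's *bid*,
$$b(r)=1-\frac1J\Big\lfloor\frac{\rho(r)}{|C|}\Big\rfloor .$$
Thus $|C|$ consecutive ranks share each bid. The controller $\Pi_\rho$ selects the applicable rule of least rank, breaking ties in a fixed order. Some rule always applies, because *true* is in $C$.

For the analysis, fix the certificate. If $r$ is the $i$th rule on one of its lists, define
$$\rho^*(r)=|C|\big(J-\lfloor Jv(r)\rfloor\big)+i-1 .$$
Call $\rho$ *optimistic* if $\rho(r)\le\rho^*(r)$ for every listed rule. We need the following lemma.

**Lemma 9** Suppose $\rho$ is optimistic.

1. At every $(h_t,u)$, the rule selected by $\Pi_\rho$ bids at least $V_t(h_t,u)-1/J$.
2. If a listed rule has $\rho(r)=\rho^*(r)$, then $b(r)\le v(r)$. Moreover, wherever $\Pi_\rho$ selects $r$, so does the certificate.

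**Proof** Since $i\le|C|$, the bid at rank $\rho^*(r)$ is $\lfloor Jv(r)\rfloor/J$. This lies between $v(r)-1/J$ and $v(r)$.

For part 1, suppose the certificate selects $r$. Then $r$ applies, so $\Pi_\rho$ selects a rule of rank at most $\rho^*(r)$, and the bound follows. If the certificate selects nothing, then $V_t=0$. The bound then holds because bids never become negative, as we verify below.

For part 2, note that $\rho^*$ is strictly increasing along each list, because $v$ is non-increasing. Any earlier rule $r'$ on the list of $r$ has
$$\rho(r')\le\rho^*(r')<\rho^*(r)=\rho(r).$$
So if $\Pi_\rho$ selects $r$, no such $r'$ applies. ∎

In a run of $\Pi_\rho$, let $r_t$ be the rule selected at time $t$. Let $b_t=b(r_t)$, and let $b_{T+1}=1$. For a rule $r$ with time $t$, define
$$\mathrm{pay}(r)=\mathbb E\big[\mathbf 1\{r_t=r\}\,b_t\,p_{u_t}(h_t)\big],$$
$$\mathrm{earn}(r)=\mathbb E\big[\mathbf 1\{r_t=r\}\,b_{t+1}\,p_{u_{t+1}}(h_{t+1})\big].$$
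The *deficit* of $r$ is $d(r)=\mathrm{pay}(r)-\mathrm{earn}(r)$.

---

**Algorithm 1** `Find-Controller`

Let $R=NJ|C|+1$ and $m=\lceil2J^2\ln(4NR/\delta)\rceil$. Set every rank to 0, and repeat the following round.

1. For each $t=1,\dots,T+1$, run a batch of $m$ fresh episodes. In each, follow $\Pi_\rho$ until $h_t$ is observed, compute $b_t$, and then run the check $u_t$. Call its output $Y$.
2. For each rule $r$, with time $t$, estimate $\mathrm{pay}(r)$ by the mean of $\mathbf 1\{r_t=r\}\,b_tY$ over batch $t$. Estimate $\mathrm{earn}(r)$ by the mean of $\mathbf 1\{r_t=r\}\,b_{t+1}Y$ over batch $t+1$. Let $\hat d(r)$ be the difference.
3. If some rule has $\hat d(r)>\epsilon+2/J$, increase the rank of one such rule by 1. Otherwise return $\Pi_\rho$.

---

**Proof (of Theorem 8)** While all bids are nonnegative, a rule with bid 0 has $\hat d(r)\le0$ and is not demoted. Hence no rank exceeds $J|C|$, all bids stay in $[0,1]$, and there are at most $R$ rounds.

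Given the earlier rounds, each of the $2N$ estimates in a round is a mean of $m$ independent $[0,1]$ variables with the correct expectation. By Hoeffding's inequality, it is off by more than $1/(2J)$ with probability at most
$$2e^{-m/(2J^2)}\le\frac{\delta}{2NR}.$$
So with probability at least $1-\delta$, we have $|\hat d(r)-d(r)|\le1/J$ for all rules in all rounds. We assume this from now on.

*Completeness.* We show that $\rho$ remains optimistic. It is optimistic initially. It can cease to be so only through the demotion of a listed rule $r$ with $\rho(r)=\rho^*(r)$.

Consider such a rule, with time $t$. On the event $r_t=r$, part 2 of Lemma 9 shows that the certificate also selects $r$, and that $b_t\le V_t(h_t,u_t)$. Part 1 gives $b_{t+1}\ge V_{t+1}(h_{t+1},u_{t+1})-1/J$, and this also holds when $t=T$. The event $r_t=r$ is determined by $h_t$. Conditioning on $h_t$ therefore gives
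$$d(r)\le\mathbb E\big[\mathbf 1\{r_t=r\}\,e_t(h_t,u_t)\big]+\frac1J\le\epsilon+\frac1J .$$
The second inequality uses the slack bound and the nonnegativity of defects. Thus $\hat d(r)\le\epsilon+2/J$, and $r$ is not demoted.

*Soundness.* Exactly one rule is selected at each time, so the deficits telescope:
$$\sum_r d(r)=\sum_{t=1}^T\mathbb E\big[b_tp_{u_t}(h_t)-b_{t+1}p_{u_{t+1}}(h_{t+1})\big]=\mathbb E[b_1]-\mathbb E[p_G(h_{T+1})].$$
When the algorithm returns, every deficit is at most $\epsilon+3/J$. Since $\rho$ is optimistic, $\mathbb E[b_1]\ge v-1/J$. The success probability is therefore at least
$$v-N\epsilon-\frac{3N+1}{J}\ge v-N\epsilon-\gamma.$$

*Time complexity.* There are at most $(T+1)mR$ episodes, which is the stated bound. Each step of an episode examines at most $N$ rules, and $T,|C|\le N$. ∎

Taking $\epsilon=0$ and applying Propositions 6 and 7 gives the following.

**Corollary 10** For fixed $k$, each of the following can be found with probability $1-\delta$, from episodic access, in time polynomial in $n$, $T$, $|A|$, $1/\gamma$ and $\log(1/\delta)$.

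1. A policy with success probability at least $v^*-2T\eta-\gamma$, provided that each $Q_t^*(\cdot,a)$ is everywhere within $\eta$ of a depth-$k$ decision tree.
2. A policy with success probability at least $(1-\nu)^T-\gamma$ in a $\nu$-noisy domain, provided that conjunctions of at most $k$ state literals can be checked, and that there is an annotated plan with such claims and with conditions in $C_k$.

### 3.1 An Illustration of the Algorithm

Consider a lock with a secret binary combination $\alpha$. A hidden fluent records whether all actions so far were right. Nothing is visible until the end, but a check $u$ reads the fluent by breaking the lock open. The certificate takes action $\alpha_t$ at time $t$, and holds the claim $u$ at times $2,\dots,T$.

Suppose the current controller also holds $u$, and first goes wrong at time $t$. The rule used at that step pays its bid and earns nothing, so it is demoted. Later rules pay nothing, because their claim is false. They are not blamed for the failure, even if they are correct rules in a run that has already been lost.

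The correct rule at time $t$ expresses a frame axiom: its action leaves the hidden fluent true. The algorithm never observes that fluent at two times in one episode. It compares two separate batches instead.

The controller may also use rules that are absent from the certificate. This does no harm. The soundness argument requires only that they avoid a deficit under the final controller.

### 3.2 Discussion

We have not optimized the polynomial in Theorem 8. Its other features are close to necessary.

Say that a learner has *blow-up* $\lambda$ if, with probability at least $3/4$, it produces a policy with success probability at least $v-\lambda\epsilon-1/4$. The policy may have any form, and the learner may use unlimited computation.

**Theorem 11 (Lower bounds)** Consider learners that use at most $K$ episodes, with $U=\{\top\}$.

1. For exact certificates with $C=C_k$, $kq+1$ fluents, $q$ actions and horizon $k$, one needs $K+1\ge q^k/2$.
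2. If the numbers on a list are allowed to increase, one needs $K+1\ge2^T/2$, even with $C=C_1$, two actions and no defects.
3. For each $T$ there are arbitrarily large $N$ for which $K+1\le2^T/8$ implies $\lambda\ge N/(8T)$.
4. Suppose the slack condition is strengthened to $\mathbb E[e_t(h_t,u_t)]\le\epsilon$ for every $t$ and every policy. Then the statement of part 3 holds with $\lambda\ge\sqrt N/(4T^{3/2})$.

**Proof** In each case the goal is to take a secret sequence $\alpha\in A^T$. Success is shown by one fluent at the end, and the law of the other observations does not depend on $\alpha$.

Fix all the randomness, and run the learner and then its policy as though the goal were never met. At most $K+1$ sequences are tried. For every other $\alpha$, the true run is identical and fails. So for a uniformly random $\alpha$, the expected success probability is at most $(K+1)|A|^{-T}$. When $\epsilon=0$ and $v=1$, the learner must make this at least $9/16$.

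For parts 1 and 2, let action $a$ at time $t$ permanently set a visible fluent $(t,a)$.

In part 1, the list at time $t$ has one rule, with number 1 and action $\alpha_t$. Its condition says that the fluents $(j,\alpha_j)$ are set for all $j<t$. This is an exact certificate of value 1.

In part 2, the list begins with the conditions "$(j,1-\alpha_j)$ is set" for $j<t$, each with number 0. It ends with the condition *true*, with number 1 and action $\alpha_t$. Again the value is 1 and there are no defects.

For parts 3 and 4, let $A=\{0,1\}$ and keep the past actions hidden. If $v=1$ and $K+1\le2^T/8$, then
$$\tfrac34\big(\tfrac34-\lambda\epsilon\big)\le\tfrac18,$$
so $\lambda\ge1/(2\epsilon)$.

In part 3, each observation shows a fresh uniform symbol from a set of size $q$. There is one condition for each symbol, besides *true*, so $N=2T(q+1)\le4Tq$. List all $q$ symbols, each with number 1 and action $\alpha_t$. Each rule is selected with probability $1/q$, so the slack is $1/q$. Hence $\lambda\ge q/2\ge N/(8T)$.

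In part 4, let $q>T$ be prime. At time $t$, define the polynomial
$$P_t(X)=\sum_{j<t}a^{(j)}X^{j-1}$$
over $\mathbb F_q$. The observation shows $(x,P_t(x))$ for a fresh uniform $x\in\mathbb F_q$. There is one condition for each pair, besides *true*, so $N\le4Tq^2$.

List the $q$ pairs on the graph of the polynomial given by $\alpha$, each with number 1 and action $\alpha_t$. The value is 1. If all past actions were right, the defect is 0. Otherwise the two polynomials are distinct and have degree less than $T$, so a listed rule applies with probability at most $T/q$. Hence $\epsilon=T/q$ is valid, and
$$\lambda\ge\frac q{2T}\ge\frac{\sqrt N}{4T^{3/2}}. \qquad ∎$$

In parts 3 and 4, the certificate's own controller never fails. The loss comes entirely from rules that mislead other policies. Theorem 8 shows that failures already accounted for by the certificate cause no such loss.

## 4. Extension to Typical Decision Tree Policies

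So far, progress has had to be certified at every step. We now allow long stretches with no visible progress, provided that each can be crossed by one of Juba's policies. This section uses no hidden claims, and the goal is a condition $G$ on histories.

A *decision tree policy* has action nodes and binary test nodes. Each test is one of the $6n$ literals about the latest observation. A leaf has *Strahler number* 1. A node with two children of the same number $j$ has number $j+1$. Any other node has the largest number among its children.

Let $\Sigma$ be a given set of nonempty action sequences. A *$\Sigma$-tree* is a decision tree policy in which the action sequence of every branch lies in $\Sigma$. For example, $\Sigma$ may be the set of $\mu$-typical sequences of a reference policy, of which there are at most $T/\mu$. For a tree started at time $t$, we use only the sequences that fit in the remaining horizon.

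**Definition 12 (Route)** A *route* consists of sets of milestones $S_1,\dots,S_T\subseteq C$, together with a $\Sigma$-tree $\Pi_{t,c}$ of Strahler number at most $s$ for each $c\in S_t$. Put $S_{T+1}=\varnothing$. A history $h_t$ is *on course* if it satisfies $G$ or some member of $S_t$.

The route is *$(1-\epsilon)$-valid* if the following two conditions hold.

1. The initial history is on course with probability at least $1-\epsilon$.
2. Fix any $t$, any $c\in S_t$, and any branch of $\Pi_{t,c}$. Run any policy until time $t$, and then run $\Pi_{t,c}$. With probability at most $\epsilon$, all of the following occur: $h_t$ satisfies $c$ but not $G$, the fixed branch is taken, and it ends off course.

**Theorem 13 (Bootstrapping)** Fix $s$, and let $\Lambda=T|C|\,(7n(T+1))^{s-1}$. There is an algorithm that is given $T,C,\Sigma,G,\epsilon,\gamma,\delta$ and episodic access to a POMDP. It runs in time polynomial in $n$, $T$, $|C|$, $|\Sigma|$, $1/\gamma$ and $\log(1/\delta)$.

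If a $(1-\epsilon)$-valid route exists, then with probability at least $1-\delta$ the algorithm returns a policy that reaches $G$ with probability at least $1-(\Lambda+1)\epsilon-\gamma$.

The case of a single stretch is an interactive counterpart of Juba's Theorem 10. With many stretches, the policy may use exponentially many action sequences, none of them typical as a whole.

The distribution at the start of a stretch changes as the earlier stretches are learned. We therefore need a tree learner that does not rely on a fixed distribution. A *proposer* displays a tree. When told that a branch is *rejected*, it either displays a new tree or gives up.

A displayed branch is *safe* for a tree $\Pi$ if there is a branch of $\Pi$ with the same actions, all of whose tests occur on the displayed branch at the same times and with the same outcomes.

**Lemma 14** There is a proposer with the following properties.

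1. It displays $\Sigma$-trees with at most $(7n(T+1))^{s-1}$ branches.
2. It gives up after at most $(37n^2(T+1)|\Sigma|)^s$ rejections.
3. If $\Pi$ is a $\Sigma$-tree of Strahler number at most $s$, and no branch safe for $\Pi$ is ever rejected, then it never gives up.

For fixed $s$, each update takes polynomial time.

**Proof** We define proposers $L(s,\beta)$, where $\beta$ is the sequence of actions already taken. The lemma concerns the empty $\beta$.

The proposer tries the sequences $\alpha\in\Sigma$ that extend $\beta$, including $\beta$ itself if it is in $\Sigma$, one at a time. It gives up when none remain. If $s=1$, it displays the remaining actions of $\alpha$.

If $s>1$, it also keeps an *exit* $(\alpha',\ell)$ for each literal $\ell$ and each prefix $\alpha'$ of $\alpha$ that extends $\beta$. Both endpoints are included. Each exit has a level, initially 1, and its own copy of $L(s-1,\alpha')$. An exit is removed when its level exceeds $6n$.

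The displayed tree follows $\alpha$. After each prefix $\alpha'$, it tests that prefix's exits in order of level. At the first literal that holds, it switches to the tree displayed by that exit's proposer.

If the branch that takes no exit is rejected, the proposer moves to the next $\alpha$, with fresh exits. Any other rejection is passed to the proposer of the exit taken. If that proposer gives up, it is restarted and the exit's level rises by 1.

Let $B_s$ bound the number of branches, and let $M_s$ bound the number of rejections. Then $B_1=1$ and $M_1\le|\Sigma|$. For $s>1$,
$$B_s\le1+6n(T+1)B_{s-1},\qquad M_s\le|\Sigma|\big(1+36n^2(T+1)M_{s-1}\big).$$
These give parts 1 and 2.

We prove part 3 by induction on $s$. Starting at the root of $\Pi$, always move to a child of largest Strahler number. Call the resulting branch the *spine*. Every subtree hanging from it has Strahler number at most $s-1$.

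Write each test on the spine as the literal that leads off it. Delete repeated tests between consecutive actions, since their subtrees are unreachable. At most $6n$ tests then remain between consecutive actions.

It suffices to show that if the proposer reaches the spine's action sequence $\alpha$, it never abandons it. We maintain the following invariant: if $\ell$ is the $j$th test on the spine after the prefix $\alpha'$, then the exit $(\alpha',\ell)$ has level at most $j$.

While the invariant holds, the branch that takes no exit fails every test on the spine. So it is safe, and $\alpha$ is kept. This also proves the case $s=1$.

Now suppose the exit $(\alpha',\ell)$ has level exactly $j$. Every earlier test on the spine is made before it, either at an earlier time or at a smaller level. So a branch through this exit follows the spine into the subtree of $\Pi$ at $\ell$. If the rest of that branch is safe for the subtree, then the whole branch is safe for $\Pi$, and is not rejected.

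The exit's proposer was started afresh when its level became $j$. By induction it never gives up, and the invariant is preserved. ∎

**Proof (of Theorem 13)** Keep one proposer for each pair $(t,c)$ with $t\le T$ and $c\in C$. Call the pair *live* until its proposer gives up.

The current policy acts as follows, at the start and at the end of each stretch. If $G$ holds, it stops. Otherwise it finds the first live pair $(t,c)$ for the current time whose condition holds, and runs that pair's tree. If there is no such pair, it is *stuck*. In that case we *blame* the branch just completed, if there is one.

There are at most $\Lambda$ displayed branches. In each round, use fresh episodes to estimate the probability that each is blamed, to within $\zeta=\gamma/(2\Lambda)$. If some estimate exceeds $\epsilon+\zeta$, reject that branch. Otherwise return the current policy.

By Lemma 14, the number of rounds is polynomial. By Hoeffding's inequality and a union bound, polynomially many episodes make all the estimates accurate with probability at least $1-\delta$. Assume that they are.

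We claim that every pair of the route stays live. While this holds, the policy can be stuck only off course. Consider a displayed branch for such a pair $(t,c)$ that is safe for $\Pi_{t,c}$. Any run that blames it belongs to the event in part 2 of Definition 12, for one fixed branch of $\Pi_{t,c}$. So it is blamed with probability at most $\epsilon$, and it is not rejected. Lemma 14 now gives the claim.

The returned policy is stuck at the start with probability at most $\epsilon$. Every other failure blames a branch, and each branch is blamed with probability at most $\epsilon+2\zeta$. The total failure probability is at most $(\Lambda+1)\epsilon+\gamma$. ∎

## 5. Relationship to Other Work

The ingredients of Algorithm 1 have a long history. Passing payments backward among bidding rules is due to Holland (1985) and was developed by Baum (1999). Oesterheld et al. (2023) use an auction to prove that an agent can match the promises of its reliable hypotheses, for immediate rewards. Lowering optimistic values only after sufficient evidence is the method of Delayed Q-learning (Strehl et al., 2006). Demoting rules one level at a time is the standard online method for decision lists (see Blum, 1998). Our contribution is a notion of certificate under which these ideas give a polynomial-time guarantee for exploration with hidden state.

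The closest guarantees that we know of are those of Dong et al. (2019, 2022). They analyze optimistic Q-learning with one given state aggregation or memory update. In our setting the conditions overlap, the memory update is learned, and there are exponentially many possible abstractions. Our assumption is also one-sided, since a certificate need only bound the values of some good policy from below.

Decision tree value functions were proposed by Chapman and Kaelbling (1991) and McCallum (1996). We know of no earlier polynomial-time guarantee that assumes only that the optimal action values are shallow trees. Such values are linear in $|C_k|$ features, but linearity of $Q^*$ alone can require exponentially many samples (Weisz et al., 2021). When the optimal state values are linear too, polynomially many samples suffice (Du et al., 2021), but the problem is computationally hard in general (Kane et al., 2022).

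Golowich et al. (2024) give an efficient algorithm for block MDPs whose latent state is decoded by a shallow tree. They assume structure in the dynamics, and in return their sample complexity is polylogarithmic in $n$. Part 1 of Theorem 11 rules out such a bound under our assumption.

Our checks are tests in the sense of Rivest and Schapire (1994) and Littman et al. (2001). We do not assume that they suffice to predict the environment. Lee et al. (2023) study the stronger feedback in which hidden states are revealed after each training episode. Golowich et al. (2022) learn observable POMDPs in time quasipolynomial in the number of states, which here may be $2^n$. The idea that planning is easy when few facts matter at once underlies the width-based algorithms of Lipovetzky and Geffner (2012), for known deterministic domains.

Lemma 14 is an online form, with actions, of the recursion of Ehrenfeucht and Haussler (1989) that Juba uses. Simon (1995) treats the corresponding problem for classifiers with equivalence queries. The lower bounds adapt the combination lock. Part 4 of Theorem 11 also uses the idea of nearly orthogonal features from Du et al. (2020).

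## 6. Future Directions

Under the stronger slack condition in part 4 of Theorem 11, the best blow-up lies between roughly $\sqrt N$ and $N$. It would be interesting to know whether a polynomial-time algorithm can attain the lower figure.

Our controllers hold one claim at a time. An agent might instead track many hidden facts, and decide only later which ones it needs. A destructive check cannot take that later choice into account, so the analysis would need a new idea.

Finally, the families $C$ and $U$ are fixed in advance. A controller learned for one goal is itself a new check, since the agent can run it and see whether it succeeds. One could ask which environments become learnable when the checks are enlarged in this way.
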